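\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\nr}[1]{\|#1\|_{2,\rho}}
\newcommand{\nh}[1]{\|#1\|_{\HH}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{Posterior divergence in Gaussian process regression\\ with Gaussian covariates and a learned signal variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bhattacharya and Pati studied $L^2$ posterior contraction for Gaussian process regression with unbounded covariates, keeping the signal variance fixed. We show how far this restriction can be lifted for Gaussian covariates in $\R^d$, a known noise level, and a squared-exponential kernel with deterministic bandwidth. Suppose the truth has exact smoothness $\alpha\ge1/2$ and the inverse bandwidth has order $n^\tau$, where $0\le\tau<1/(2\alpha+d)$. If the variance has an inverse gamma, half-Cauchy or log-normal prior, or maximizes the marginal likelihood, then the $L^2$ error of a posterior draw is $\exp(n^{\gamma+o(1)})$ for an explicit $\gamma>0$. For a fixed bandwidth, $\gamma=1/(2\alpha+d+1)$, and we also find the critical hyperprior tail $\exp(-v^{p_*})$. Tails this light give consistency at every square-integrable truth. Any smaller tail exponent gives inconsistency at every such truth that is not an entire function.
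\end{abstract}

\section{Introduction}

A Gaussian process (GP) prior is seldom used with its signal variance fixed in advance. The variance is usually given a hyperprior or fitted by marginal likelihood \cite[Chapter 5]{RW}. There is theoretical support for this practice: in the white noise model a fitted scale allows adaptation over a range of smoothness levels \cite{SVZ}, and \cite{RS} gives general contraction theorems for fitted hyperparameters. The classical rates for the squared-exponential kernel \cite{VZ07,VZ09} concern compact domains. Bhattacharya and Pati \cite{BP} took up the case of unbounded covariates in the model
\begin{equation}\label{model}
Y_i=f_0(X_i)+\varepsilon_i,\qquad X_i\sim\rho,\quad \varepsilon_i\sim \mathrm N(0,\sigma^2),\qquad i=1,\dots,n,
\end{equation}
where all $X_i,\varepsilon_i$ are independent and error is measured in $L^2(\rho)$. Their prior is $\mathrm{GP}(0,\sigma^2K)$ with $K(x,x)=1$. Their main example is a Gaussian $\rho$ with the kernel $K(x,x')=\exp(-a^2|x-x'|^2)$, where $a$ is a power of $n$.

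This article asks whether contraction in that example survives when the prior becomes $\mathrm{GP}(0,\sigma^2VK)$ and $V$ is learned. We find that it can fail badly. For fixed $a$, an inverse gamma prior on $V$ and a step function $f_0$ on the line, a posterior draw lies at $L^2(\rho)$ distance $\exp(n^{1/3+o(1)})$ from $f_0$. So does the posterior mean computed with the maximum likelihood variance. Theorem \ref{thm:rate} gives the exact exponent for posterior draws in every dimension, for truths of exact smoothness $\alpha\ge1/2$ and all rescalings $a\asymp n^\tau$ with $0\le\tau<1/(2\alpha+d)$. The likelihood makes up for an overly smooth kernel by selecting an enormous variance, and the price is paid beyond the range of the sample.

A light hyperprior prevents this, and Theorem \ref{thm:tail} determines how light it must be when $a$ is fixed. The critical tail is $\exp(-v^{p_*})$ for an explicit $p_*$ that does not depend on $d$. For standard normal covariates and $a=1$ we have $p_*\approx25.2$. In that case even a gamma prior gives inconsistency at every non-entire $f_0\in L^2(\rho)$, including every nonzero smooth function of compact support.

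Existing upper bounds do not reach this setting. The $L^2$ contraction theorem for GP priors in \cite{Rosa} assumes polynomially decaying eigenvalues. The ridge regression bounds of \cite{MR} need no conditions on eigenfunctions, but carry powers of $1+V$. Parameter estimation for the squared-exponential kernel has been studied on bounded domains for deterministic responses \cite{XS,PK}, and for data drawn from the process itself \cite{QBL}. Overconfidence and ill-conditioning of this kernel are established in \cite{KO}. The closest phenomena known to us are the Runge phenomenon for Gaussian interpolation \cite{PD} and the numerically observed instability of Hermite least squares under Gaussian sampling \cite{TZ}. We know of no earlier proof that learning the variance makes the posterior in \eqref{model} diverge. Our proofs do not use the results of \cite{BP}.

\section{Preliminaries}\label{sec:prelim}

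Throughout, $\rho(x)=(2b/\pi)^{d/2}e^{-2b|x|^2}$ on $\R^d$ and $f_0\in L^2(\rho)$. The noise level is known, and after dividing by it we take $\sigma=1$. We write $\ip gh=\int gh\rho$ and $\ip gh_n=n^{-1}\sum_ig(X_i)h(X_i)$, with associated norms $\nr\cdot$ and $\|\cdot\|_n$. Both pairings are extended bilinearly to complex functions, and vectors in $\R^n$ are regarded as functions on the sample. For a multi-index $j$, $|j|$ is the sum of its entries. Constants $C,C'$ are positive and do not depend on $n$ or on the signal variance. ``W.h.p.'' means with probability tending to one under \eqref{model}, and $\E_0$ is the corresponding expectation.

Let $B_R$ be the centered ball of radius $R$, where $R^2=(\log n+d\log\log n)/(2b)$. The Gaussian tail bound and the law of large numbers show that w.h.p.
\begin{equation}\label{event}
X_1,\dots,X_n\in B_R,\qquad \|Y\|_n\le C .
\end{equation}
We use this event without further comment.

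\subsection{The squared-exponential kernel}

Let $\HH$ be the reproducing kernel Hilbert space of $K(x,x')=e^{-a^2|x-x'|^2}$. Its norm and an orthonormal basis \cite{SHS} are given by
\begin{equation}\label{rkhs}
\nh h^2=\frac{(a^2/\pi)^{d/2}}{(2\pi)^d}\int|\widehat h(\xi)|^2e^{|\xi|^2/(4a^2)}d\xi,\qquad
e_j(x)=\Big\{\frac{(2a^2)^{|j|}}{j!}\Big\}^{1/2}x^je^{-a^2|x|^2}.
\end{equation}
In particular each $h\in\HH$ is entire, with $|h(z)|\le\nh h\,e^{2a^2|\operatorname{Im}z|^2}$. Put
\[
c=\sqrt{b^2+2ba^2},\qquad \beta=\log\frac{c+b}{c-b},\qquad \lambda_0=\Big(\frac{2b}{a^2+b+c}\Big)^{d/2}.
\]
The eigenvalues of $K$ in $L^2(\rho)$ are $\lambda_j=\lambda_0e^{-\beta|j|}$, $j\in\mathbb N_0^d$. The eigenfunctions form the orthonormal basis
\[
\phi_j(x)=\phi_0(x)\prod_{l=1}^d\frac{H_{j_l}(\sqrt{2c}\,x_l)}{\sqrt{2^{j_l}j_l!}},\qquad \phi_0(x)=(c/b)^{d/4}e^{-(c-b)|x|^2},
\]
where $H_k$ are the Hermite polynomials \cite[Section 4.3]{RW}. For $v>0$ and $h\in\HH$, set $w_j(v)=nv\lambda_j/(1+nv\lambda_j)$ and
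\begin{equation}\label{norms}
\|h\|_{n,v}^2=\|h\|_n^2+\frac{\nh h^2}{nv},\qquad
N_v(h)^2=\nr h^2+\frac{\nh h^2}{nv}=\sum_j\frac{\ip h{\phi_j}^2}{w_j(v)}.
\end{equation}
If $a$ is fixed and $v\le n^C$, then $\sum_jw_j(v)\lesssim(\log n)^d$.

\subsection{The posterior given the variance}

The prior is $f\mid V\sim\mathrm{GP}(0,VK)$, with $V$ drawn from a fixed probability measure $\Pi_V$ on $(0,\infty)$. Let $K_n=(K(X_i,X_k))_{i,k}$. The posterior given $V=v$, denoted $\Pi_v(\cdot\mid Y,X)$, is Gaussian. Its mean is
\[
\hat f_v=v\sum_ir_{v,i}K(\cdot,X_i),\qquad r_v=(I+vK_n)^{-1}Y=Y-\hat f_v ,
\]
and $\hat f_v$ attains the minimum in
\begin{equation}\label{Q}
Q(v)=\min_{h\in\HH}\Big\{\|Y-h\|_n^2+\frac{\nh h^2}{nv}\Big\}=\frac1nY^{\mathrm T}(I+vK_n)^{-1}Y\le\|Y\|_n^2 .
\end{equation}
The function $Q$ is nonincreasing. For $u\in L^2(\rho)$,
\begin{equation}\label{var}
\operatorname{Var}(\ip fu\mid v,Y,X)=\sup_{0\ne h\in\HH}\frac{\ip hu^2}{n\|h\|_{n,v}^2}.
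\end{equation}
The posterior of $V$ is proportional to $\LL(v)\Pi_V(dv)$, where
\[
\LL(v)=\det(I+vK_n)^{-1/2}e^{-nQ(v)/2}.
\]
We let $\hat v$ be any measurable maximizer of $\LL$ on $[0,\infty)$.

\section{Posterior divergence under a learned variance}

We first state the assumptions on the truth and the hyperprior. Let $\mathcal P_k$ denote the polynomials of total degree at most $k$.
\begin{description}
\item[(S)] $f_0$ is locally bounded and has exact smoothness $\alpha$, in the following sense. For some $M$, the function $(1+|x|^2)^{-M}f_0$ lies in the Sobolev space $H^{\alpha'}(\R^d)$ for all $\alpha'<\alpha$. For some ball $B$,
\[
E_k:=\inf_{P\in\mathcal P_k}\|f_0-P\|_{L^2(B)}=k^{-\alpha+o(1)}\qquad(k\to\infty).
\]
\item[(H)] $\Pi_V(v,2v]\ge\exp(-C\log^2v)$ for all large $v$.
\end{description}
The function $x_1^{\alpha-1/2}\one\{x_1>0\}$ satisfies \textbf{(S)}, since the squared tail of its Legendre series has order $k^{-2\alpha}$. It is a step for $\alpha=1/2$ and a ramp for $\alpha=3/2$. Condition \textbf{(H)} holds for inverse gamma, half-Cauchy and log-normal priors on $V$ or on $\sqrt V$.

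\begin{theorem}\label{thm:rate}
Let $f_0$ satisfy \textbf{\upshape(S)} with $\alpha\ge1/2$. Let $a=a_0n^\tau$, where $a_0>0$ and $0\le\tau<1/(2\alpha+d)$, and put
\[
\gamma=\min\Big\{\frac1{2\alpha+d+1},\ \frac{2-2(2\alpha+d)\tau}{2\alpha+d+2}\Big\}>0 .
\]
For $\eta>0$ let $U_n=\{f:\exp(n^{\gamma-\eta})\le\nr{f-f_0}\le\exp(n^{\gamma+\eta})\}$. Then:
\begin{itemize}
\item[(i)] under \textbf{\upshape(H)}, $\E_0\Pi(U_n\mid Y,X)\to1$;
\item[(ii)] $\E_0\Pi_{\hat v}(U_n\mid Y,X)\to1$;
\item[(iii)] if $\tau=0$, then $\hat f_{\hat v}\in U_n$ w.h.p.
\end{itemize}
\end{theorem}

\begin{rem}
For $d=1$, the rescaling used in \cite{VZ07} and \cite[Theorem 4.2]{BP} is $a=n^{1/(2\alpha_0+1)}$, where $\alpha_0$ is the presumed smoothness. (In \cite{BP} smoothness is defined through the $\phi_j$, which differs from \textbf{\upshape(S)}.) With a variance learned as above, this prior diverges at every truth satisfying \textbf{\upshape(S)} with $1/2\le\alpha<\alpha_0$. For the ramp and $\alpha_0=2$, the error is $\exp(n^{1/15+o(1)})$. We make no claim about in-sample error or about a jointly learned bandwidth.
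\end{rem}

As in \cite{SVZ,RS}, we locate the hyperparameter by comparing marginal likelihoods. The next two lemmas supply the estimates needed when $v$ is far larger than any power of $n$.

\subsection{The frequencies reached by a large variance}

For $\nu>\tau$ put $\ell(\nu)=\min\{\nu,2(\nu-\tau)\}$. The following lemma says that a variance of $\exp(n^{\ell(\nu)})$ gives access, on $B_R$, to frequencies up to about $n^\nu$ and no further.

\begin{lemma}\label{lem:freq}
Let $a=a_0n^\tau$ and $0\le\tau<\nu<1$. The following hold for large $n$.
\begin{itemize}
\item[(i)] Let $k=\lceil n^\nu\log^3n\rceil$. Every $h\in\HH$ is within $\nh h\exp(-n^{\ell(\nu)})$ of an element of $\mathcal P_k$, uniformly on $B_R$. On the event \eqref{event}, $\log\det(I+vK_n)\le n^{d\nu+\ell(\nu)+o(1)}$ for all $v\le\exp(n^{\ell(\nu)})$.
\item[(ii)] If $G\in L^2(\R^d)$ is real and $\widehat G$ is supported in $\{|\xi|\le n^\nu\}$, then some $h\in\HH$ satisfies
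\[
\sup_{B_R}|h-G|\le n^{-2}\|G\|_{L^2},\qquad \nh h\le\exp(n^{\ell(\nu)+o(1)})\|G\|_{L^2}.
\]
The $o(1)$ term does not depend on $G$.
\end{itemize}
\end{lemma}
Bounding kernel eigenvalues through approximation, as in (i), is a known device; see \cite{Belkin}. For fixed $a$, taking $\nu$ arbitrarily small gives
\begin{equation}\label{smalldet}
\log\det(I+vK_n)\le n^{o(1)}\qquad(v\le n^C).
\end{equation}

\subsection{The posterior spread}

\begin{lemma}\label{lem:spread}
Let $a_0\le a\le a_0n$. There are $s_0,\kappa_1>0$, depending only on $a_0,b,d$, such that on the event \eqref{event}, for large $n$ and all $v\ge n^{s_0}$,
\[
\Pi_v(\nr f\le v^{\kappa_1}\mid Y,X)\le v^{-\kappa_1}.
\]
\end{lemma}

\section{The critical tail of the hyperprior}

In this section $a$ is fixed. Define
\[
s_*=\frac{\beta c}{2b}-1=\frac\beta2\coth\frac\beta2-1>0,\qquad p_*=\frac1{s_*}.
\]
We say that $\Pi_V$ has \emph{tail exponent} $p\ge0$ if $\Pi_V(v,2v]\ge\exp(-v^{p+o(1)})$ as $v\to\infty$ and, when $p>0$, also $\Pi_V(v,\infty)\le\exp(-v^{p-o(1)})$. Gamma priors have $p=1$, and priors satisfying \textbf{(H)} have $p=0$. Finally, put
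\[
\Omega(\omega)=\max_{|\xi|=\omega}\Big|\int f_0(x)\phi_0(x)e^{i\xi\cdot x}\rho(x)\,dx\Big| .
\]

\begin{theorem}\label{thm:tail}
Let $a$ be fixed and $f_0\in L^2(\rho)$.
\begin{itemize}
\item[(i)] If $\Pi_V(v,\infty)\le\exp(-Cv^{p_*})$ for some $C>0$ and all large $v$, then $\E_0\Pi(\nr{f-f_0}>\epsilon\mid Y,X)\to0$ for every $\epsilon>0$.
\item[(ii)] Let $\Pi_V$ have tail exponent $p<p_*$. There is $\delta=\delta(a,b,d,p)>0$ such that, unless $f_0$ agrees almost everywhere with an entire function,
\[
\liminf_{n\to\infty}\E_0\Pi(\nr{f-f_0}\le n^\delta\mid Y,X)=0 .
\]
If $\Omega(\omega)\ge e^{-o(\omega^2)}$, the convergence holds along the full sequence.
\end{itemize}
\end{theorem}

\begin{rem}
The last condition holds for the step $\one\{x_1>0\}$, where $\Omega(\omega)\gtrsim1/\omega$, and for Runge's function $1/(1+x_1^2)$, where $\Omega(\omega)\gtrsim e^{-\omega}$. For $b=1/4$ and $a=1$ we get $p_*=(\frac32\log2-1)^{-1}\approx25.2$. In general $s_*\le\beta^2/12$ and $\cosh\beta=1+b/a^2$, so $p_*\ge6a^2/b$. We have not optimized $\delta$.
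\end{rem}

A tail exponent $p$ allows the likelihood to raise $V$ to about $n^{1/p}$, and the fit changes character at $V\asymp n^{s_*}$. Up to and including that order, the empirical norm controls the population norm. This takes the place of the Gram matrix estimate in \cite[Lemma 3.2]{BP}, without its sup-norm condition.

\begin{lemma}\label{lem:stable}
Let $\bar v=C_0n^{s_*}$ with $C_0>0$ fixed. There is $C$ such that w.h.p.\ $N_{\bar v}(h)\le C\|h\|_{n,\bar v}$ for all $h\in\HH$.
\end{lemma}

Above that order, a posterior mean of moderate norm cannot fit the frequencies near the limit of its resolution.

\begin{lemma}\label{lem:gap}
For each $s_1>s_*$ there is $\kappa=\kappa(a,b,s_1)\in(0,1/4]$ with the following property. Fix $s\ge s_1$ and deterministic unit vectors $u_n\in\R^d$. Put
\[
m=\beta^{-1}\log(\lambda_0n^{1+s}),\qquad \omega_n=2\sqrt{cm},\qquad g(x)=\phi_0(x)e^{i\omega_nu_n\cdot x}.
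\]
Then w.h.p., simultaneously for all $0<v\le n^{s+1}$,
\begin{align}
|\ip{f_0}g-\ip{r_v}g_n|&\le n^{-\kappa}\big(1+v/n^s+\nr{\hat f_v}\big),\label{gap1}\\
|\ip{r_v}g_n|&\le n^{-\kappa}\big(1+n^s\nr{\hat f_v}/v\big).\label{gap2}
\end{align}
\end{lemma}
The proof applies the two-constants theorem \cite{Ransford} to the Bargmann transform \cite{Bargmann} of the residuals. It is modeled on Ostrowski's argument that overconvergence of a power series forces gaps in its coefficients.

\section{Proof of main results}

\subsection*{Proof of Theorem \ref{thm:rate}}

Put $D=2\alpha+d$ and $\nu_*=\max\{1/(D+1),(1+2\tau)/(D+2)\}$. Then
\[
\tau<\nu_*<1/D,\qquad \ell(\nu_*)=\gamma,\qquad \Gamma:=1-2\alpha\nu_*=d\nu_*+\gamma .
\]
Minus twice the log ratio of the marginal density of $Y$ to its true density, given $X$, is
\[
J(v)=nQ(v)+\log\det(I+vK_n)-n\|\varepsilon\|_n^2 .
\]
Fix a smooth function $\chi$ with $\chi(x)=1$ for $|x|\le1$ and $\chi(x)=0$ for $|x|\ge2$.

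\medskip\noindent\emph{Step 1: a range of good variances.}
Let $G$ be obtained from $\chi(\cdot/R)f_0$ by removing all frequencies above $n^{\nu_*}$. By \textbf{(S)}, the $H^{\alpha'}$ norm of $\chi(\cdot/R)f_0$ is $n^{o(1)}$ for each $\alpha'<\alpha$. Applying Lemma \ref{lem:freq}(ii) to $G$ gives a deterministic $h$ with
\[
\nr{(f_0-h)\one_{B_R}}\le n^{-\alpha\nu_*+o(1)},\qquad v_n:=\max\{\nh h^2,\exp(n^\gamma)\}=\exp(n^{\gamma+o(1)}).
\]
For $v\ge v_n$, \eqref{Q} gives
\[
nQ(v)-n\|\varepsilon\|_n^2\le n\|f_0-h\|_n^2+2n\ip\varepsilon{f_0-h}_n+1.
\]
Bound the first term by Markov's inequality. Given $X$, the second is $\mathrm N(0,4n\|f_0-h\|_n^2)$. Bound the determinant by Lemma \ref{lem:freq}(i), with $\nu$ slightly above $\nu_*$. For every $\epsilon>0$ we obtain, w.h.p.,
\begin{equation}\label{good}
\sup_{v_n\le v\le2v_n}J(v)\le n^{\Gamma+\epsilon}.
\end{equation}

\noindent\emph{Step 2: smaller variances underfit.}
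Fix $\nu\in(\tau,\nu_*)$ and let $k=\lceil n^\nu\log^3n\rceil$. We first bound $\Delta^2=n\min_{P\in\mathcal P_k}\|f_0-P\|_n^2$ from below, following the least squares analysis of \cite{CDL}.

Let $(P_l)$ be an orthonormal basis of $\one_B\mathcal P_k$ in $L^2(\rho)$. Let $u$ be the residual of $f_0\one_B$ after projection on this space, so that $\nr u\asymp E_k$. Lemma \ref{lem:facts}(ii) gives $\sum_lP_l^2\le Ck^{d+1}$. Applying the same lemma to the differences of the projections at dyadic degrees, and using that $f_0$ is bounded on $B$, we get
\[
\|u\|_\infty\le k^{\max\{0,(d+1)/2-\alpha\}+o(1)}.
\]
Since $\alpha\ge1/2$, both $k^{d+1}$ and $\|u\|_\infty^2/\nr u^2$ are at most $n^{D\nu+o(1)}$, and $D\nu<1$. This has three consequences. By Chebyshev's inequality, $\|u\|_n^2/\nr u^2\to1$ in probability. By Lemma \ref{lem:facts}(iii), the empirical Gram matrix of $(P_l)$ is at least $I/2$ w.h.p. By orthogonality, $\E_0\sum_l\ip u{P_l}_n^2\le Ck^{d+1}\nr u^2/n=o(\nr u^2)$. Hence w.h.p.
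\[
\Delta^2\ge n\Big(\|u\|_n^2-2\sum_l\ip u{P_l}_n^2\Big)\ge\frac n2\nr u^2=n^{1-2\alpha\nu+o(1)}.
\]
Now let $0\le v\le\exp(n^{\ell(\nu)})$. Then $\nh{\hat f_v}^2\le Cnv$ by \eqref{Q}, so Lemma \ref{lem:freq}(i) puts $\hat f_v$ within $n^{-2}$ of $\mathcal P_k$ on $B_R$. Therefore
\[
J(v)\ge n\min_{P\in\mathcal P_k}\|Y-P\|_n^2-1-n\|\varepsilon\|_n^2=\Delta^2+2\Delta Z-T-1 .
\]
Here $Z$ and $T$ do not depend on $v$. Given $X$, $Z$ is standard normal and $T$ is chi-square with at most $(k+1)^d$ degrees of freedom. As $d\nu<1-2\alpha\nu$, w.h.p.
\begin{equation}\label{small}
\inf_{v\le\exp(n^{\ell(\nu)})}J(v)\ge n^{1-2\alpha\nu-o(1)},\qquad\text{where } 1-2\alpha\nu>\Gamma .
\end{equation}

\noindent\emph{Step 3: larger variances are penalized.}
Fix $\nu_*<\nu_1<\nu_2<\nu<1/D$, and put $k=\lfloor n^{\nu_1}\rfloor$. W.h.p.\ each of the $k^d$ grid cubes of $[0,1]^d$ contains a covariate. We can thus select $N\ge(k/2)^d$ covariates $z_1,\dots,z_N$ at mutual distances at least $1/k$.

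Removing the frequencies above $n^{\nu_2}$ changes $\chi(2k(\cdot-z_l))$ by $O(n^{-2})$ in sup-norm, because $\widehat\chi$ decays faster than any power. Lemma \ref{lem:freq}(ii) then gives $h_l\in\HH$ with
\[
|h_l(z_{l'})-\delta_{ll'}|\le Cn^{-2},\qquad \nh{h_l}\le\exp(n^{\ell(\nu_2)+o(1)}).
\]
For $h=\sum_lt_lh_l$ we have $\sum_ih(X_i)^2\ge|t|^2/4$. The eigenvalues of $K_n$ are the squared singular values of the evaluation map $\HH\to\R^n$. By the max--min principle, $N$ of them are at least $\exp(-n^{\ell(\nu_2)+o(1)})$. So for $v\ge v_0:=\exp(n^{\ell(\nu)})$, at least $N$ of the eigenvalues $\varrho_i$ of $vK_n$ exceed $4\sqrt v$.

The quantity $\E_0(e^{-J(v)/4}\mid X)$ is the Hellinger affinity of two Gaussian laws with covariances $I$ and $I+vK_n$. It is largest when their means agree, so
\[
\E_0(e^{-J(v)/4}\mid X)\le\prod_i\Big(\frac{2\sqrt{1+\varrho_i}}{2+\varrho_i}\Big)^{1/2}\le v^{-N/8}.
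\]
Apply Markov's inequality at the grid points $v_0(1+1/n)^l$, $l\ge0$. Outside an event of conditional probability $Cnv_0^{-N/16}$, $J\ge(N/4)\log v_0$ at all of them. If $v\le v'\le(1+1/n)v$, then $J(v)\ge J(v')-1$. Hence w.h.p.
\begin{equation}\label{large}
\inf_{v\ge\exp(n^{\ell(\nu)})}J(v)\ge n^{d\nu_1+\ell(\nu)-o(1)},\qquad\text{where } d\nu_1+\ell(\nu)>\Gamma .
\end{equation}

\noindent\emph{Step 4: parts (i) and (ii).}
Let $I_n=\{v:n^{\gamma-\eta/2}\le\log v\le n^{\gamma+\eta/2}\}$, where we may assume $\eta<\gamma$. Take $\nu$ close to $\nu_*$ in \eqref{small} and \eqref{large}. For some $\epsilon>0$, w.h.p.\ $J\ge n^{\Gamma+2\epsilon}$ outside $I_n$. By \eqref{good}, $\hat v\in I_n$ w.h.p. Under \textbf{(H)} we have $\Pi_V(v_n,2v_n]\ge\exp(-n^{2\gamma+o(1)})$, and $2\gamma\le\Gamma$ because $\gamma\le\nu_*$. So $\Pi(V\in I_n\mid Y,X)\to1$ in probability.

For $v\in I_n$, Lemma \ref{lem:spread} gives $\nr f>v^{\kappa_1}$ with conditional posterior probability tending to one. Also $\E(\nr f^2\mid v,Y,X)\le\nh{\hat f_v}^2+v\le Cnv$, so $\nr f\le v$ with such probability. Both statements are uniform on $I_n$, and they prove (i) and (ii).

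\medskip\noindent\emph{Step 5: part (iii).}
W.h.p.\ $\hat v\in I_n$ is an interior maximizer. At $v=\hat v$, the likelihood equation gives
\[
\nh{\hat f_v}^2=v^2r_v^{\mathrm T}K_nr_v=v\operatorname{tr}\{vK_n(I+vK_n)^{-1}\}\ge v/2,
\]
since $v\ge1$ and $K_n$ has an eigenvalue of at least one. Let $k=\lceil\epsilon\log v\rceil$, and let $h$ be the projection of $\hat f_v$ in $\HH$ on the span of $\{e_j:|j|\le k\}$. For $x\in B_R$, the sum $\sum_{|j|>k}e_j(x)^2$ is a Poisson tail probability and is at most $(2ea^2R^2/k)^k$. This is at most $v^{-4}$ for large $n$, because $k/R^2\to\infty$. Thus
\[
\nr{\hat f_v-h}\le\nh{\hat f_v-h}\le v^{-1}\sum_i|r_{v,i}|\le1 .
\]
Lemma \ref{lem:poly} now yields $\nr{\hat f_v}\ge C^{-k}(\sqrt{v/2}-1)-1\ge v^{1/3}$, if $\epsilon$ is small enough. Together with $\nr{\hat f_v}^2\le Cnv$, this proves (iii). \qed

\subsection*{Proof of Lemma \ref{lem:freq}}

(i) Expand $h$ in tensor Chebyshev polynomials on $[-R,R]^d$. By Cauchy's estimate on a product of Bernstein ellipses, for any $0<t\le1$ the $j$th coefficient is at most
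\[
2^d\nh h\exp(2da^2R^2\sinh^2t-t|j|).
\]
Take $t=\min\{1,n^{\nu-2\tau}\}$. Then $tn^\nu=n^{\ell(\nu)}$ and $a^2t^2\le a_0^2n^{\ell(\nu)}$. The terms with $|j|>k$ therefore sum to at most
\[
(C/t)^d\nh h\exp\big(Cn^{\ell(\nu)}\log n-\tfrac12n^{\ell(\nu)}\log^3n\big)\le\nh h\exp(-n^{\ell(\nu)}).
\]
It follows that all but $(k+1)^d$ eigenvalues of $K_n$ are at most $n\exp(-2n^{\ell(\nu)})$. The others are at most $n$. Hence $\log\det(I+vK_n)\le(k+1)^d\log(1+nv)+1$.

(ii) Let $\omega=n^\nu$ and $\|G\|_{L^2}=1$. If $\nu\le2\tau$, take $h=G$ and use \eqref{rkhs}. Otherwise $a^2\lesssim\omega$ and $\ell(\nu)=\nu$. The entire function $G(z)e^{a^2z\cdot z}$ is bounded by $C\omega^{d/2}e^{\omega|z|+a^2|z|^2}$. Let $P$ be its Taylor polynomial of degree $k=\lceil\omega\log^2n\rceil$. Cauchy's estimate at radius $eR$ bounds the remainder on $B_R$ by $\exp(C\omega\log n-k)\le n^{-2}$. The same estimate on the unit polydisc bounds the coefficients of $P$ by $e^{C\omega}$. By \eqref{rkhs}, $h=Pe^{-a^2|x|^2}$ satisfies $\nh h^2\le(k+1)^de^{C\omega}(Ck)^k=\exp(n^{\nu+o(1)})$. \qed

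\subsection*{Proof of Lemma \ref{lem:spread}}

Let $h=K(\cdot,x_0)$, where $|x_0|=R+\sqrt{\log v/(2a^2)}$. Then $\nh h=1$ and $h(X_i)^2\le1/v$, so $n\|h\|_{n,v}^2\le(n+1)/v$. Put $6\kappa_1=a_0^2/(a_0^2+b)$. A Gaussian integral gives
\[
\nr h^2=\Big(\frac b{a^2+b}\Big)^{d/2}\exp\Big(-\frac{2a^2b|x_0|^2}{a^2+b}\Big)
\ge n^{-C}\exp\Big\{-\big(\sqrt{2b}\,R+\sqrt{(1-6\kappa_1)\log v}\big)^2\Big\}.
\]
For $s_0$ large, \eqref{var} shows that $\ip fh/\nr h$ has posterior variance at least $v\nr h^2/(n+1)\ge v^{4\kappa_1}$. Its density is then at most $v^{-2\kappa_1}/\sqrt{2\pi}$, and its absolute value is at most $\nr f$. \qed

\subsection*{Proof of Theorem \ref{thm:tail}}

(i) Choose $v_1$ with $\Pi_V(v_1,2v_1]>0$. Since $\HH$ is dense in $L^2(\rho)$, \eqref{Q} gives $Q(v_1)\le1+o_P(1)$. By \eqref{smalldet}, $\int\LL\,d\Pi_V\ge\exp\{-n(1+o_P(1))/2\}$. On the other hand $\LL(v)\le e^{-nQ(v)/2}\le1$. Let $\bar v=C_0n^{s_*}$ with $C_0$ large. For each $\eta>0$, the posterior of $V$ therefore concentrates on
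\[
\mathcal V=\{v\le\bar v:Q(v)\le1+\eta\}.
\]
Write $w_j=w_j(\bar v)$. For $v\le\bar v$, Lemma \ref{lem:stable} and \eqref{Q} give $N_{\bar v}(\hat f_v)\le C$. So, uniformly in such $v$,
\[
\ip\varepsilon{\hat f_v}_n^2\le C\sum_jw_j\ip\varepsilon{\phi_j}_n^2=O_P\big((\log n)^d/n\big).
\]
Expanding $Q(v)$ now shows that $\|\hat f_v-f_0\|_n^2+\nh{\hat f_v}^2/(n\bar v)\le\eta+o_P(1)$, uniformly on $\mathcal V$. Fix $h\in\HH$ with $\nr{h-f_0}^2\le\eta$. Then $\|\hat f_v-h\|_{n,\bar v}\le2\sqrt\eta+o_P(1)$, and Lemma \ref{lem:stable} gives $\nr{\hat f_v-f_0}\le C\sqrt\eta+o_P(1)$, with $C$ free of $\eta$. The same lemma and \eqref{var} bound the posterior variance of $\ip f{\phi_j}$ by $Cw_j/n$. These variances sum to $o(1)$. As $\eta$ is arbitrary, (i) follows.

\medskip
(ii) We first choose the constants. Fix $s_1>s_*$ with $ps_1<1$, and take $\kappa$ from Lemma \ref{lem:gap}. If $p>0$, choose $\eta\in(0,\kappa/5]$ with $s:=1/p-2\eta\ge s_1$. If $p=0$, put $\eta=\kappa/5$ and $s=\max\{s_1,s_0,1/\kappa_1\}$. Let
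\[
v'=n^{s+\eta},\qquad \bar v=n^{s+3\eta},\qquad m'=m+\eta\beta^{-1}\log n ,
\]
with $m$ as in Lemma \ref{lem:gap}. A Poisson variable with mean $m$ exceeds $m'$ with probability at most $n^{-\kappa_2}$, for some $\kappa_2>0$ and all large $n$. Choose $\delta>0$ with $4\delta<\min\{\kappa,\kappa_2,1-p(s+\eta)\}$.

We claim that $\Omega(\omega_n)\ge n^{-\delta}$ infinitely often. The function $\Omega$ is Lipschitz, $\omega_n^2\asymp\log n$, and $\omega_{n+1}-\omega_n=O(1/n)$. If the claim failed, we would have $\Omega(\omega)\le Ce^{-C'\omega^2}$ for all $\omega$. By Fourier inversion $f_0\phi_0\rho$, and hence $f_0$, would agree almost everywhere with an entire function. If $\Omega(\omega)\ge e^{-o(\omega^2)}$, the inequality in the claim holds for all large $n$. From now on we consider only $n$ for which it holds, and choose $u_n$ so that $|\ip{f_0}g|\ge n^{-\delta}$.

Integrating over $(v',2v']$ and using \eqref{smalldet}, we find
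\begin{equation}\label{evid}
\int\LL\,d\Pi_V\ge\exp\{-nQ(v')/2-n^{1-4\delta}\}.
\end{equation}
We divide the values of $v$ into three classes.

\emph{First, $v>\bar v$.} If $p>0$, these values have prior mass at most $\exp(-n^{1+p\eta-o(1)})$. Their posterior mass vanishes by \eqref{evid}. If $p=0$, Lemma \ref{lem:spread} gives $\Pi_v(\nr f\le2n^\delta\mid Y,X)\le1/n$ for all of them.

\emph{Second, $v\le\bar v$ and $\nr{\hat f_v}>n^{2\delta}$.} A normal density at distance $y$ from its mean is at most $1/(y\sqrt{2\pi e})$, whatever its variance. Applying this to $\ip f{\hat f_v}/\nr{\hat f_v}$ gives $\Pi_v(\nr f\le2n^\delta\mid Y,X)\le Cn^{-\delta}$.

\emph{Third, $v\le\bar v$ and $\nr{\hat f_v}\le n^{2\delta}$.} It remains to show that this class has vanishing posterior mass. The right side of \eqref{gap1} is $o(n^{-\delta})$, so $|\ip{r_v}g_n|\ge n^{-\delta}/2$. By \eqref{gap2}, this forces $v\le n^s\le v'/2$.

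Let $g'$ be the projection of $g$ on the span of $\{\phi_j:|j|\le m'\}$. For these $j$ we have $nv'\lambda_j\ge1$, and $\nr g=1$, so $\nh{g'}^2\le nv'$. By \eqref{coh} below, the component of $g$ of degree $k$ has squared norm $e^{-m}m^k/k!$. Thus $\nr{g-g'}^2\le n^{-\kappa_2}$, and $\|g-g'\|_n\le n^{-\kappa_2/3}$ w.h.p. Recall that $g$ and $\|r_v\|_n$ are bounded. One of $h=\operatorname{Re}g'$ and $h=\operatorname{Im}g'$ therefore satisfies
\[
|\ip{r_v}h_n|\ge n^{-\delta}/5,\qquad\|h\|_n\le C,\qquad\nh h^2\le nv'.
\]
Insert $\hat f_v+th$ in the definition of $Q(v')$. Since $v'\ge2v$,
\[
Q(v')\le\min_t\{Q(v)-2t\ip{r_v}h_n+Ct^2\}\le Q(v)-C'n^{-2\delta}.
\]
By \eqref{evid}, the third class has posterior mass at most $\exp(-C'n^{1-2\delta}/2+n^{1-4\delta})$ w.h.p. This tends to zero. \qed

\subsection*{Proof of Lemma \ref{lem:stable}}

Let $\mu=\beta^{-1}\log(n\bar v\lambda_0)$. Let $B_-$ be the centered ball of radius $R_-$, where $R_-^2=\{\log n-(2d+1)\log\log n\}/(2b)$. The definition of $s_*$ gives $cR_-^2=\mu-O(\log\mu)$.

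We begin with a population estimate. In $L^2(\R^d)$, let $P$ be the projection on the span of $\psi_j=\phi_j\sqrt\rho$, $|j|\le\mu$. Let $T$ be multiplication by $\one\{|x|>R_-\}$. We show that $\limsup_n\|TP\|<1$. Put $t=\epsilon\mu^{-1/3}$. In the notation of Lemma \ref{lem:facts}(i), $P\le e^{t\mu}M_t$ as operators. The Schur test gives
\[
\|TP\|^2\le\|Te^{t\mu}M_tT\|\le e^{t\mu+td/2}W_t(R_-)^2\sup_{|x|>R_-}\frac{W_t(|x|)}{W_t(R_-)}\int_{|y|>R_-}p_t(x-y)\,dy .
\]
Since $2\tanh(t/2)\ge t-t^3/12$, the factor before the supremum is at most $e^{\epsilon^3/12+o(1)}$. If $|x|\ge R_-+\sqrt t$, the ratio inside the supremum is at most $\exp\{-\sqrt c\,\epsilon^{3/2}+o(1)\}$. Otherwise $B_-$ contains a ball of radius $\sqrt t$ whose center is within $2\sqrt t$ of $x$. The integral is then at most $1-p_0$, with $p_0=p_0(c,d)>0$. For small $\epsilon$,
\[
e^{\epsilon^3/12}\max\{e^{-\sqrt c\,\epsilon^{3/2}},1-p_0\}<1,
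\]
which proves the bound on $\|TP\|$. For $F=h\sqrt\rho$ we have
\[
\|F\|\le\|(I-T)F\|+\|TP\|\,\|F\|+\|(I-P)F\|,\qquad \|(I-P)F\|^2\le\nh h^2/(n\bar v).
\]
Consequently
\begin{equation}\label{pop}
N_{\bar v}(h)^2\le C\{\nr{h\one_{B_-}}^2+\nh h^2/(n\bar v)\}.
\end{equation}
To pass to the sample, put $w_j=w_j(\bar v)$ and $\Delta_{jk}=\ip{\phi_j\one_{B_-}}{\phi_k}_n-\ip{\phi_j\one_{B_-}}{\phi_k}$. Lemma \ref{lem:facts}(i) gives $\phi_j^2\le C/\rho$, so
\[
\E_0\sum_{j,k}w_jw_k\Delta_{jk}^2\le\frac1n\int_{B_-}\Big(\sum_jw_j\phi_j^2\Big)^2\rho\le\frac{C(\sum_jw_j)^2}{n\inf_{B_-}\rho}\lesssim\frac1{\log n}.
\]
By \eqref{norms} and Cauchy--Schwarz, $\nr{h\one_{B_-}}^2\le\|h\|_n^2+o_P(1)N_{\bar v}(h)^2$ uniformly in $h$. Substitute this in \eqref{pop} and absorb the last term. \qed

\subsection*{Proof of Lemma \ref{lem:gap}}

For $\zeta\in\mathbb C$, the generating function of the Hermite polynomials gives
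\begin{equation}\label{coh}
g_\zeta(x):=\phi_0(x)\exp(2\sqrt c\,\zeta\,u_n\cdot x-\zeta^2/2)=\sum_j\frac{\zeta^{|j|}u_n^j}{\sqrt{j!}}\phi_j(x).
\end{equation}
Thus $g=e^{-m/2}g_{i\sqrt m}$ and $\nr{g_\zeta}=e^{|\zeta|^2/2}$. Completing the square,
\begin{equation}\label{loc}
|g_\zeta(x)|^2\rho(x)=(2c/\pi)^{d/2}\exp\{|\zeta|^2-2|\sqrt c\,x-(\operatorname{Re}\zeta)u_n|^2\}.
\end{equation}
We obtain two bounds on the entire function $F(\zeta)=\ip{r_v}{g_\zeta}_n$.

Since $cR^2/m\to(1+s_*)/(1+s)$, there is $r=r(a,b,s_1)<1$ with $\sqrt c\,R\le r\sqrt m$ for large $n$. The variable $\one_{B_R}(X_1)/\rho(X_1)$ has mean $\operatorname{vol}(B_R)$, so $n^{-1}\sum_i1/\rho(X_i)\le(\log n)^d$ w.h.p. Cauchy--Schwarz, $\|r_v\|_n\le C$ and \eqref{loc} give the first bound,
\[
|F(\zeta)|\le C(\log n)^{d/2}\exp\{|\zeta|^2/2-(|\operatorname{Re}\zeta|-r\sqrt m)_+^2\}.
\]
Let $q=e^{-\beta}$. By \eqref{coh}, the integral operator of $K$ maps $g_\zeta$ to $\lambda_0g_{q\zeta}$. Hence
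\[
\ip{\hat f_v}{g_\zeta}=nv\lambda_0F(q\zeta)=(v/n^s)\,q^{-m}F(q\zeta).
\]
This gives the second bound, $q^{-m}|F(q\zeta)|\le(n^s/v)\nr{\hat f_v}\,e^{|\zeta|^2/2}$. Apply Lemma \ref{lem:circles} at $\zeta=i\sqrt m$, with $A=C(\log n)^{d/2}+n^s\nr{\hat f_v}/v$. We get
\begin{equation}\label{two}
|\ip{r_v}g_n|\le Ae^{-\kappa_0m},\qquad|\ip{\hat f_v}g|\le(v/n^s)Ae^{-\kappa_0m}.
\end{equation}
The first inequality gives \eqref{gap2} with $\kappa=\min\{1/4,\kappa_0/(2\beta)\}$.

Finally, $g$ is uniformly bounded. So $\ip Yg_n-\ip{f_0}g=O_P(n^{-1/2})$, and $\Delta_j=\ip{\phi_j}g_n-\ip{\phi_j}g$ has $\E_0|\Delta_j|^2\le C/n$. Put $v_2=n^{s+1}$. By \eqref{norms} and \eqref{Q}, w.h.p.\ for all $v\le v_2$,
\[
|\ip{\hat f_v}g_n-\ip{\hat f_v}g|\le N_{v_2}(\hat f_v)\Big(\sum_jw_j(v_2)|\Delta_j|^2\Big)^{1/2}\le n^{-1/3}(1+\nr{\hat f_v}).
\]
Since $Y=r_v+\hat f_v$ on the sample, these estimates and the second inequality of \eqref{two} give \eqref{gap1}. \qed

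\section*{Appendix}
\appendix

\section{A strict three-circles inequality}

\begin{lemma}\label{lem:circles}
Let $\beta>0$, $q=e^{-\beta}$ and $0<r<1$. There is $\kappa_0=\kappa_0(\beta,r)>0$ with the following property. Let $A,m>0$, and let $F$ be an entire function such that for all $\zeta$,
\[
|F(\zeta)|\le A\exp\{|\zeta|^2/2-(|\operatorname{Re}\zeta|-r\sqrt m)_+^2\},\qquad q^{-m}|F(q\zeta)|\le Ae^{|\zeta|^2/2}.
\]
Then both left sides are at most $Ae^{m/2-\kappa_0m}$ on the circle $|\zeta|=\sqrt m$.
\end{lemma}

\begin{proof}
We may assume $F\not\equiv0$. The function $u(t+iy)=m^{-1}\log\{|F(\sqrt m\,e^{t+iy})|/A\}-t-1/2$ is subharmonic. Put $\Psi(t)=(e^{2t}-1)/2-t$, so that $\Psi(t)\le2t^2$ for $|t|\le1/2$. The hypotheses read
\[
u(t+iy)\le\Psi(t)-(e^t|\cos y|-r)_+^2,\qquad u(t+iy)\le\Psi(t+\beta).
\]
For $0<\epsilon\le1/2$, consider the strip $-\beta-\epsilon\le t\le\epsilon$, of width $W\in[\beta,\beta+1]$. On it $u$ is bounded above, and $u\le2\epsilon^2$ on its boundary. On the boundary set $E=\{\epsilon+iy:|\cos y|\ge(1+r)/2\}$ we have $u\le2\epsilon^2-(1-r)^2/4$.

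Take a point with $-\beta\le t\le0$. Its distance $x$ from the right boundary lies in $[\epsilon,W-\epsilon]$. The Poisson kernel of that boundary, at vertical offset $|y'|\le\pi$, is
\[
\frac{\sin(\pi x/W)}{2W\{\cosh(\pi y'/W)-\cos(\pi x/W)\}}\ge\frac{\epsilon}{(\beta+1)^2\{\cosh(\pi^2/\beta)+1\}}.
\]
A whole component of $E$ lies within offset $\pi$. So $E$ has harmonic measure at least $C'\epsilon$, with $C'=C'(\beta,r)$. The maximum principle gives $u\le2\epsilon^2-C'\epsilon(1-r)^2/4$ for $-\beta\le t\le0$. For small $\epsilon$ this is a negative constant $-\kappa_0$. The cases $t=0$ and $t=-\beta$ are the two assertions.
\end{proof}

\section{Some auxiliary results}

The first lemma collects published results. Part (i) consists of Cram\'er's inequality and Mehler's formula \cite{DLMF}. Part (ii) is the Nikol'skii inequality for a ball \cite{DP}. Part (iii) is the matrix Chernoff bound \cite{Tropp}.

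\begin{lemma}\label{lem:facts}
\begin{itemize}
\item[(i)] The functions $\psi_j=\phi_j\sqrt\rho$ are bounded by a constant depending only on $c$ and $d$. For $t>0$,
\[
M_t(x,y):=\sum_je^{-t|j|}\psi_j(x)\psi_j(y)=e^{td/2}\,W_t(|x|)\,p_t(x-y)\,W_t(|y|),
\]
where $W_t(z)=e^{-c\tanh(t/2)z^2}$ and $p_t$ is the density of $\mathrm N(0,\frac{\sinh t}{2c}I_d)$.
\item[(ii)] For a ball $B\subset\R^d$, $k\ge1$ and $P\in\mathcal P_k$, $\sup_B|P|\le C_Bk^{(d+1)/2}\|P\|_{L^2(B)}$.
\item[(iii)] Let $Z_1,\dots,Z_n\in\R^N$ be i.i.d., with $\E Z_1Z_1^{\mathrm T}=I$ and $|Z_1|^2\le L$. Then $n^{-1}\sum_iZ_iZ_i^{\mathrm T}\ge I/2$ with probability at least $1-Ne^{-n/(8L)}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:poly}
There is $C=C(a,b,d)$ such that $\nh h\le C^k\nr h$ whenever $k\ge1$, $P\in\mathcal P_k$ and $h=Pe^{-a^2|x|^2}$.
\end{lemma}

\begin{proof}
Let $\varsigma=1/\{4(a^2+b)\}$ and $Z\sim\mathrm N(0,\varsigma I_d)$. Then $\nr h^2$ is a constant multiple of $\E P(Z)^2$. Let $\nabla^2$ be the Laplacian and write $\tilde P=e^{\varsigma\nabla^2/2}P=\sum_j\tilde P_jx^j$. Orthogonality of the Hermite polynomials $e^{-\varsigma\nabla^2/2}x^j$ gives $\E P(Z)^2=\sum_j\tilde P_j^2\,j!\,\varsigma^{|j|}$.

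Give $\mathcal P_k$ the norm $\|\sum_jP_jx^j\|_*^2=\sum_jP_j^2\,j!\,(2a^2)^{-|j|}$, so that $\|P\|_*=\nh h$ by \eqref{rkhs}. Each partial derivative has operator norm at most $\sqrt{2a^2k}$. Therefore
\[
\|P\|_*=\|e^{-\varsigma\nabla^2/2}\tilde P\|_*\le e^{\varsigma a^2dk}\|\tilde P\|_*\le e^{\varsigma a^2dk}(2a^2\varsigma)^{-k/2}\{\E P(Z)^2\}^{1/2}.\qedhere
\]
\end{proof}

\end{document}
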